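# A Short Counting Proof of the Sandwich Bound for Interval and Slope Bisection

Claude

*Autonomous unpublished manuscript*

Let $h$ be a convex function on an interval of length $T$, with finite total slope increase $D$. Burkard, Hamacher, and Rote showed that the sandwich algorithm, with interval bisection or slope bisection, encloses $h$ to within $\varepsilon$ using at most $\max(2,\lceil\sqrt{9DT/(8\varepsilon)}\,\rceil)$ evaluations. This note derives exactly that bound from a single count of the nodes in the bisection tree. The argument uses neither extremal trees nor an induction over the subdivisions.

## 1. INTRODUCTION

Chords bound a convex function from above, and tangents bound it from below. The sandwich algorithm adds evaluation points until the two bounds differ by at most a prescribed $\varepsilon$. One evaluation may require the solution of an optimization problem, so the number of evaluations is the natural measure of cost.

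Burkard, Hamacher, and Rote [2, Theorem 2.3] proved the bound above for the two bisection rules. They credit Sonnevend with an earlier estimate of the same order. Their proof minimizes a weighted sum over the leaves of a binary tree. Two transformations bring the tree into one of two normal forms, the weight of each form is computed, and the results are compared with a quadratic function. Rote [5] gave a different proof, by induction, and also treated the maximum error rule and the chord rule. Those two rules are not considered here.

The proof below counts the nodes on the first $d$ levels of the tree by the trivial bound $2^d-1$. It counts all other nodes along the paths to the leaves, using $m+1\le 2^m$. A suitable choice of $d$ then gives the theorem, including its constant and rounding.

Several ingredients come from earlier work. The local error estimate (Lemma 2.1) appears in [2], with a reference to Thakur. The leaf weight and its upper bound (3) are also from [2]. Both estimates are proved again here. Treating coarse and fine levels separately is a familiar device in adaptive dyadic approximation, a subject going back to Birman and Solomjak [1] and surveyed in [3, 4]. The contribution of this note is the observation that counting the fine levels *along paths* gives the exact constant, so that the extremal problem need not be solved.

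Section 2 contains the complete proof. Section 3 compares it with the other approaches and gives an example of equality for interval bisection.

## 2. THE SANDWICH ALGORITHM AND ITS ANALYSIS

### 2.1. Preliminaries

Let $h:[a,b]\to\mathbb R$ be convex and continuous, with one-sided derivatives $h^-$ and $h^+$. Assume that $h^+(a)$ and $h^-(b)$ are finite. For a subinterval $I=[s,t]$ put

$$T(I)=t-s,\qquad D(I)=h^-(t)-h^+(s),$$

and write $T=T([a,b])$ and $D=D([a,b])$. The one-sided derivatives are nondecreasing, and $h^-\le h^+$. Hence any finite family of subintervals with disjoint interiors satisfies

$$\sum T(I)\le T,\qquad \sum D(I)\le D. \tag{1}$$

On $I$, let $u$ be the chord of $h$, and let

$$l(x)=\max\{h(s)+h^+(s)(x-s),\ h(t)+h^-(t)(x-t)\}.$$

Then $l\le h\le u$ on $I$. The *error* of $I$ is $E(I)=\max_{x\in I}(u(x)-l(x))$.

LEMMA 2.1: $E(I)\le \frac14\,T(I)D(I)$.

PROOF: Let $\sigma$ be the slope of the chord. The numbers $\alpha=\sigma-h^+(s)$ and $\beta=h^-(t)-\sigma$ are nonnegative and have sum $D(I)$. For $x\in I$, the inequality between the geometric and arithmetic means gives

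$$u(x)-l(x)=\min\{\alpha(x-s),\ \beta(t-x)\}\le\sqrt{\alpha\beta}\,\sqrt{(x-s)(t-x)}\le\frac{D(I)}2\cdot\frac{T(I)}2.\qquad\square$$

### 2.2. The Two Bisection Rules

Fix $\varepsilon>0$. The algorithm starts with the single interval $[a,b]$. While the current partition contains an interval $I=[s,t]$ with $E(I)>\varepsilon$, it picks any such interval and splits it at a point $c$. One of the following rules is used throughout.

- *Interval bisection:* $c=(s+t)/2$. Each part has length $T(I)/2$.
- *Slope bisection:* $c$ is a point where $h$ has a supporting line of slope $\mu=(h^+(s)+h^-(t))/2$. Since $h^-(c)\le\mu\le h^+(c)$, each part has slope increase at most $D(I)/2$.

In the second rule, $c$ is any minimizer of $h(x)-\mu x$ on $I$. It is an interior point, because Lemma 2.1 gives $D(I)>0$ and thus $h^+(s)<\mu<h^-(t)$.

An *evaluation* supplies $h$ and its one-sided derivatives at one point of the partition. After $k$ splits, $M=k+2$ evaluations have been made.

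### 2.3. The Number of Evaluations

Consider any stage of the algorithm at which $k\ge1$ splits have been made. The $k$ intervals that have been split form a binary tree $\tau$. Its root is $[a,b]$, at level $0$, and the successors of an interval are those of its two parts that have also been split. The only fact about trees that we need is the following, which is proved directly after the theorem.

LEMMA 2.2: Let a rooted tree have $k\ge1$ nodes, each with at most two successors. Let $w$ be the sum of $2^{\operatorname{level}(J)}$ over its leaves $J$. Then, for every integer $d\ge0$,

$$k+1\le 2^d+\frac{w}{2^d}. \tag{2}$$

Let $J$ be a leaf of $\tau$ at level $i$. Since $J$ was split, Lemma 2.1 gives $4\varepsilon<T(J)D(J)$. Interval bisection ensures $T(J)=T/2^i$, and slope bisection ensures $D(J)\le D/2^i$. Therefore

$$2^i<\frac{T\cdot D(J)}{4\varepsilon}\qquad\text{or}\qquad 2^i<\frac{D\cdot T(J)}{4\varepsilon},$$

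respectively. The leaves have disjoint interiors. Summing over them and using (1), we obtain for either rule

$$1\le w<\frac{TD}{4\varepsilon}=2r^2,\qquad\text{where } r:=\sqrt{\frac{TD}{8\varepsilon}}. \tag{3}$$

In particular $r>\frac12$, so there is an integer $d\ge0$ with $r\le 2^d\le 2r$. Write $q=2^d$. By (2) and (3),

$$k+1<q+\frac{2r^2}{q}=3r-\frac{(q-r)(2r-q)}{q}\le 3r. \tag{4}$$

This holds at every stage with $k\ge1$, so the algorithm terminates. If it makes no split, then $M=2$. Otherwise (4) says $M-1<3r$, that is, $M\le\lceil 3r\rceil$. This is the result of [2].

THEOREM 2.3: Let $h$ be convex and continuous on $[a,b]$, with $h^+(a)$ and $h^-(b)$ finite, and let $\varepsilon>0$. With interval bisection or with slope bisection, the sandwich algorithm terminates with $l\le h\le u$ and $u-l\le\varepsilon$ on $[a,b]$. The number $M$ of evaluations satisfies

$$M\le\max\left(2,\ \left\lceil\frac32\sqrt{\frac{b-a}{2\varepsilon}\,\bigl(h^-(b)-h^+(a)\bigr)}\ \right\rceil\right).$$

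PROOF (of Lemma 2.2): At most $2^d-1$ nodes have level less than $d$. Every node lies on the path from the root to some leaf. For a leaf at level $i$, this path contains $\max(0,\,i-d+1)\le 2^{i-d}$ nodes of level at least $d$. Summing over the leaves gives $k\le 2^d-1+w/2^d$. $\square$

The proof of the theorem is now complete. The version in [2] for a fixed number of evaluations follows as well.

COROLLARY 2.4: Let $h$ be as in Theorem 2.3. Suppose that one of the two rules is used, and that an interval of largest error is always split next. Then the largest error $E$ after $M\ge2$ evaluations satisfies

$$E\le\frac{9\,TD}{8M^2}\le\frac{9\,TD}{8(M-1)^2}.$$

PROOF: By convexity, a split can only lower $u$ and raise $l$, so the largest error never increases. Assume $E>0$, and let $0<\varepsilon<E$. The $M-2$ splits already made, and also the next one, are all applied to intervals with error greater than $\varepsilon$. Thus (4) applies with $k=M-1$ and gives $M^2<9TD/(8\varepsilon)$. Now let $\varepsilon$ tend to $E$. $\square$

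## 3. CONCLUDING REMARKS

*The extremal argument.* Inequality (2), with $n=k+1$, reads $w\ge 2^dn-4^d$. Linear functions of this form occur in [2] as the weights of the two normal forms, with the exponent tied to the height of the transformed tree. The path count establishes them for every tree and every $d$ at once. Choosing $2^d$ between $\sqrt{w/2}$ and $\sqrt{2w}$ also recovers the inequality $w\ge\frac29n^2$ of [2, Lemma 2.2].

*The inductive argument.* The inequality $k+1<3r$ can fail for an interval that is not split. A direct induction on it must therefore distinguish whether none, one, or both parts of an interval are split again. It also needs a concavity estimate to combine two parts, and a separate check for $k=2$. As I recall it, the induction in [5] involves case distinctions of this kind, although I have not rechecked its details. In Lemma 2.2, nodes with one successor and nodes with two are counted in the same way, so these cases do not arise.

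*Counting level by level.* The argument for (3) also shows that level $i$ contains fewer than $2r^2/2^i$ nodes. Summing over $i\ge d$ gives $4r^2/2^d$. This is twice the bound obtained from the paths, and it loses a factor $\sqrt2$ in the theorem.

*Equality.* The optimality of the constant is already stated in [2]. For interval bisection it can be seen as follows. Let $q$ be a power of two, and put

$$h(x)=\sum_{j=0}^{q-1}\max\left(0,\ x-j-\tfrac14\right),\qquad 0\le x\le q,$$

so that $T=D=q$. Each of the $q$ intervals $[j,j+\frac12]$ has error $\frac18$. Hence their $2q-1$ proper ancestors have error at least $\frac18$. For $\varepsilon<\frac18$ all these intervals are split, and so $M\ge3q+1$. For $\varepsilon$ slightly below $\frac18$, the bound of Theorem 2.3 is exactly $3q+1$.
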